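\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
\textbf{\Large The L\'evy characterization theorem\\[2mm] for Kagan classes on Banach spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
P. L\'evy proved that a continuous process with independent increments is Gaussian. We replace independence by A. Kagan's factorization condition: for a fixed $k$, the vector of increments over every partition into $m>k$ intervals belongs to the class $\mathcal{D}_{m,k}$. We prove that a process with continuous paths in a separable Banach space, starting at zero, is Gaussian if and only if this condition holds for some $k$. It is also Gaussian if and only if its past and future increments are $Q$-independent at every time. No moments and no modulus of continuity are assumed. For real processes which satisfy the condition and have jumps bounded by $a$, we obtain a Berry--Esseen bound $C_k a/\sigma$, where $\sigma^2$ is the variance. For stochastically continuous processes which satisfy it and have absolutely summable jumps, we obtain a L\'evy--It\^o decomposition.
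\end{abstract}

\section{Introduction}

In 1934 P. L\'evy described the processes with independent increments. His description contains the following characterization of the Gaussian law.

\bigskip

\noindent\textbf{The L\'evy theorem} (\cite{Levy34}).
\textit{Let $\xi(t)$, $0\le t\le 1$, be a real process with continuous paths and independent increments, and let $\xi(0)=0$. Then $\xi$ is Gaussian.}

\bigskip

Five years later J. Marcinkiewicz published a characterization in which independence plays no part.

\bigskip

\noindent\textbf{The Marcinkiewicz theorem} (\cite{Mar}).
\textit{If a characteristic function has the form $e^{q}$, where $q$ is a polynomial, then the distribution is Gaussian.}

\bigskip

The hypothesis of the L\'evy theorem is far from necessary. It fails for the Brownian bridge and for most other Gaussian processes. A. Kagan (\cite{Kagan}) introduced a hierarchy of weaker conditions. A random vector with $m$ components belongs to the class $\mathcal{D}_{m,k}$ if its characteristic function is a product of continuous functions, each depending on at most $k$ of the $m$ arguments. For $k=1$ this means independence, and every Gaussian vector belongs to $\mathcal{D}_{m,2}$.

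Kagan showed that, in the Darmois--Skitovich theorem, two independent linear forms can be replaced by $m$ linear forms whose joint distribution lies in $\mathcal{D}_{m,m-1}$. G. Feldman (\cite{Fel}) studied this theorem on locally compact Abelian groups. M. Myronyuk (\cite{Myr}) studied it on reflexive and quasireflexive Banach spaces, both for independent variables and for variables which are $Q$-independent in the sense of A. Kagan and G. Sz\'ekely (\cite{KS}). In these works the Kagan condition is imposed on linear forms in finitely many variables, and the variables themselves remain independent or $Q$-independent.

Here we show that the Kagan condition can take the place of independence altogether. We say that a process has \emph{Kagan order at most $k$} if its increments over every partition into $m>k$ intervals belong to $\mathcal{D}_{m,k}$. All processes start at zero and are right-continuous with left limits. We prove the following.

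\begin{itemize}
\item A continuous process in any separable Banach space is Gaussian if and only if it has finite Kagan order (Theorem \ref{main}). This statement contains both classical theorems above. Its analogue for $Q$-independence also holds (Theorem \ref{Qth}).
\item A real process of Kagan order at most $k$ with jumps bounded by $a$ satisfies cumulant and Berry--Esseen bounds of the same form as for independent increments. The constants depend only on $k$ (Theorem \ref{bounded}). A central limit theorem for stochastically continuous processes follows (Theorem \ref{clt}).
\item A stochastically continuous process of finite Kagan order with absolutely summable jumps is the sum of a Gaussian process and an independent jump process, whose law we describe (Theorem \ref{LI}).
\end{itemize}

If one assumes that $\E|\xi(t)-\xi(s)|^n\le C_n|t-s|^{\alpha n}$ for all $n$, the first statement is easy: a count of terms shows that the cumulants of order $n>k/\alpha$ vanish. For paths which are merely continuous this count gives nothing. The classical proof is not available either, since finite Kagan order does not imply infinite divisibility.

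Our proof has three steps. First we rewrite the Kagan condition as an identity between independent copies of the process, which remains true at stopping times. It yields a weighted inequality modelled on that of J. Hoffmann-J\o rgensen (\cite{HJ}). Next we combine this inequality with the argument behind A. Zygmund's theorem on conjugate functions (\cite[Ch. VII]{Zyg}). This shows that the logarithm of the Laplace transform grows at most exponentially, at a rate proportional to the size of the jumps. The last step is known. It is a quantitative form of I.V. Ostrovskii's extension of the Marcinkiewicz theorem (see \cite{LO}), and we take its idea from M. Michelen and J. Sahasrabudhe (\cite{MS}) and A. Eremenko and A. Fryntov (\cite{EF}). The two lemmas from complex analysis are proved in the Appendix.

\section{Notation and definitions}

Throughout, $X$ is a real separable Banach space with dual $X^*$. A \emph{path} is a right-continuous function $x\colon[0,1]\to X$ with left limits and with $x(0)=0$. Its jumps are $\Delta x(t)=x(t)-x(t-)$. A \emph{process} is a random path, the $\sigma$-algebra being generated by the values. A process $\xi$ is stochastically continuous if $\Delta\xi(t)=0$ a.s.\ for each $t$. In that case independent copies of $\xi$ a.s.\ have no common jump times.

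Unless stated otherwise, an \emph{interval} is a set $J=(s,t]\subset(0,1]$, and $x(J)=x(t)-x(s)$. For a step function $f=\sum f_j1_{J_j}$ with $f_j\in X^*$ we put
$$x(f)=\sum\langle x(J_j),f_j\rangle,\qquad \widehat\mu_\xi(f)=\E e^{\ii\xi(f)}.$$
The process $\xi$ is Gaussian if all variables $\xi(f)$ are Gaussian, possibly degenerate. If $A$ is a finite union of disjoint intervals $J_j$, then $x^A(t)=\sum x(J_j\cap(0,t])$ is the path which keeps only the increments of $x$ on $A$.

For a real path let $\omega(x)=\sup_J|x(J)|$. If all its jumps are at most $a$ in absolute value, then
\begin{equation}\label{osc}
\lim_{\ell\to0}\ \sup_{|J|\le\ell}\omega(x^J)\le a.
\end{equation}
We write $\E[Y;\Omega]$ for $\E(Y1_\Omega)$, and $\kappa_n(Y)$ for the $n$-th cumulant of $Y$.

\begin{definition}[\cite{Kagan}, \cite{Myr}]
A random vector with values in $X^m$ belongs to $\mathcal{D}_{m,k}$ if its characteristic functional can be written as $\prod_I R_I((f_i)_{i\in I})$. Here $I$ runs over the $k$-element subsets of $\{1,\dots,m\}$, the functions $R_I$ are continuous, and $R_I(0)=1$.
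\end{definition}

\begin{definition}
Let $k\ge1$. A process $\xi$ has Kagan order at most $k$ if $(\xi(J_1),\dots,\xi(J_m))\in\mathcal{D}_{m,k}$ for every partition of $(0,1]$ into intervals $J_1,\dots,J_m$ with $m>k$.
\end{definition}

\begin{definition}[\cite{KS}, \cite{Myr}]
Random elements $\eta_1,\eta_2$ of a separable Banach space are $Q$-independent if
$$\widehat\mu_{(\eta_1,\eta_2)}(f_1,f_2)=\widehat\mu_{\eta_1}(f_1)\,\widehat\mu_{\eta_2}(f_2)\,e^{q(f_1,f_2)}$$
for all continuous linear functionals $f_1,f_2$, where $q$ is a continuous polynomial and $q(0,0)=0$.
\end{definition}

Suppose that $\Phi(z_1,\dots,z_m)$ is a sum of functions of at most $k$ variables each. Let $z_I$ be obtained from $z$ by replacing the coordinates outside $I$ with zeros. Inclusion and exclusion give
\begin{equation}\label{mob}
\Phi(z)=\sum_{|I|\le k}\ \sum_{I'\subset I}(-1)^{|I\setminus I'|}\Phi(z_{I'})=\sum_{|I|\le k}c_I\Phi(z_I),
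\end{equation}
where the integers $c_I$ do not depend on $\Phi$. When the variables correspond to the intervals of a partition, we identify $I$ with the union of its intervals.

We also need the following classical fact (see \cite[Sec. 7.1]{Luk}).

\begin{proposition}\label{landau}
Let $Y$ be a real random variable. Suppose that $\E e^{zY}$ exists near zero and has an analytic continuation along $(-R,R)$. Then $\E e^{rY}<\infty$ for $-R<r<R$.
\end{proposition}

\section{The main results}

\begin{theorem}\label{main}
Let $\xi$ be a process with continuous paths in a real separable Banach space. The following statements are equivalent:

$(i)$ $\xi$ is Gaussian;

$(ii)$ $\xi$ has Kagan order at most $2$;

$(iii)$ $\xi$ has Kagan order at most $k$ for some $k$.
\end{theorem}

Applied to the process $A_t\eta$, the theorem gives a characterization by linear forms in a single random variable.

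\begin{corollary}
Let $A_t$, $0\le t\le1$, be a strongly continuous family of bounded operators on $X$, with $A_0=0$ and $A_1$ the identity. A random variable $\eta$ with values in $X$ is Gaussian if and only if there is $k$ such that, for all $m>k$ and $0=t_0<\dots<t_m=1$, the vector of the forms $L_j=(A_{t_j}-A_{t_{j-1}})\eta$ belongs to $\mathcal{D}_{m,k}$.
\end{corollary}

The case $k=1$ of Theorem \ref{main} is the L\'evy theorem. The corollary with $A_tx=tx$ contains the Marcinkiewicz theorem. We derive Theorem \ref{main} from a quantitative statement. Put
$$D=(k+1)2^{k+3},\qquad \gamma=2^{k+8}kD.$$

\begin{theorem}\label{bounded}
Let $\xi$ be a real process of Kagan order at most $k$, and let $\sup_t|\Delta\xi(t)|\le a$ a.s., where $a>0$. Then $\xi(1)$ has all exponential moments. If $\sigma^2$ is its variance, then
\begin{equation}\label{cum}
|\kappa_n(\xi(1))|\le n!\,(\gamma a)^{n-2}\sigma^2,\qquad n\ge3.
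\end{equation}
If $\sigma>0$, then, with an absolute constant $C$,
\begin{equation}\label{BE}
\sup_y\Big|\PP\big(\xi(1)-\E\xi(1)\le\sigma y\big)-\frac1{\sqrt{2\pi}}\int_{-\infty}^ye^{-s^2/2}ds\Big|\le\frac{C\gamma a}{\sigma}.
\end{equation}
\end{theorem}

Jumps at fixed times are allowed. Hence (\ref{cum}) and (\ref{BE}) hold for the sum of the components of any real vector from $\mathcal{D}_{m,k}$ whose components are bounded by $a$.

\subsection{An identity for independent copies}

Let $\mathcal S_+$ and $\mathcal S_-$ be the families of subsets of $\{0,\dots,k\}$ whose complements have even and odd cardinality, respectively. Each family has $2^k$ members, and the full set belongs to $\mathcal S_+$. Take independent copies $\xi_S$ of $\xi$, indexed by $S\subset\{0,\dots,k\}$. For $\mathbf t=(t_1,\dots,t_k)$ with $0=t_0<t_1<\dots<t_k<t_{k+1}=1$ put
$$A_S=\bigcup_{j\in S}(t_j,t_{j+1}],\qquad U_\pm=\sum_{S\in\mathcal S_\pm}\xi_S,\qquad V^{\mathbf t}_\pm=\sum_{S\in\mathcal S_\pm}\xi_S^{A_S}.$$
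We say that $\xi$ has \emph{property $(E_k)$} if, for every $\mathbf t$, the pairs $(U_+,V_+^{\mathbf t})$ and $(U_-,V_-^{\mathbf t})$ have the same distribution.

\begin{lemma}\label{copies}
A process of Kagan order at most $k$ has property $(E_k)$.
\end{lemma}

\textbf{Proof.} The characteristic functional of $(U_\pm,V_\pm^{\mathbf t})$ at a pair of step functions $(h,g)$ equals $\prod_{S\in\mathcal S_\pm}\widehat\mu_\xi(h+g1_{A_S})$. Take a partition which refines $\mathbf t$ and on whose intervals $h$ and $g$ are constant, and write $\widehat\mu_\xi=\prod R_I$ for this partition. Each $I$ consists of $k$ intervals, so it misses $(t_j,t_{j+1}]$ for some $j$. The bijection $S\mapsto S\triangle\{j\}$ from $\mathcal S_+$ to $\mathcal S_-$ does not change $R_I(h+g1_{A_S})$. Hence the two products coincide. $\square$

\medskip

Property $(E_k)$ is preserved by every additive measurable map of paths which commutes with the operations $x\mapsto x^A$. In particular it passes from $\xi$ to $\xi^J$, and to the real process $t\mapsto\xi(f1_{(0,t]})$.

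We shall prove Theorem \ref{bounded} with property $(E_k)$ in place of the Kagan condition, and we shall later use it in this form. \emph{In Lemmas \ref{HJlemma}--\ref{growth}, $\xi$ is a real process with property $(E_k)$ whose jumps are bounded by $a>0$.}

\begin{lemma}\label{HJlemma}
Let $w\ge1$ be a bounded measurable function of a path such that $w(-x)=w(x)$ and $w(x+y)\le w(x)w(y)$. Put $W=\E w(\xi)$ and $T(u)=\E[w(\xi);\omega(\xi)>u]$. If $u\ge a$ and $\PP(\omega(\xi)>u)\le1/2$, then
$$T(Du)\le(4W)^{2^{k+1}}T(u)^2.$$
\end{lemma}

\textbf{Proof.} Fix a finite dyadic grid in $[0,1]$. For either sign put
$$Z_j=\sum_{S\in\mathcal S_\pm,\ j\in S}\xi_S,\qquad j=0,\dots,k.$$
Let $\tau_0=0$, and let $\tau_{j+1}$ be the first grid point $t>\tau_j$ with $|Z_j(t)-Z_j(\tau_j)|>2^ku$. Let $\Omega_\pm$ be the event that $\tau_1,\dots,\tau_{k+1}$ all exist.

On $(t_j,t_{j+1}]$ the path $V_\pm^{\mathbf t}$ has the same increments as $Z_j$. Therefore the event $\Omega_\pm\cap\{\tau_1=t_1,\dots,\tau_k=t_k\}$ is expressed in terms of $V_\pm^{\mathbf t}$ alone, by the same rule for both signs. We apply $(E_k)$ and sum over all $\mathbf t$ in the grid. This gives
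\begin{equation}\label{stop}
\E[w(U_+);\Omega_+]=\E[w(U_-);\Omega_-].
\end{equation}

On $\Omega_-$ every index $j$ belongs to some $S\in\mathcal S_-$ with $\omega(\xi_S)>u$. The full set is not in $\mathcal S_-$, so there are at least two such sets $S$. Since $w(U_-)\le\prod_{S\in\mathcal S_-} w(\xi_S)$, the right-hand side of (\ref{stop}) is at most $4^kW^{2^k}T(u)^2$.

Let $\xi_*$ be the copy indexed by the full set. Let $\Gamma$ be the set of paths whose oscillation on the grid exceeds $Du$ and whose increments between neighbouring grid points are at most $2u$ in absolute value. Suppose that $\xi_*\in\Gamma$ and that $\omega(\xi_S)\le u$ for all other $S\in\mathcal S_+$. We claim that $\Omega_+$ occurs.

Indeed, the increments of $Z_j$ and of $\xi_*$ differ by at most $2^ku$. Hence
$$|\xi_*(t)-\xi_*(\tau_j)|\le2^{k+1}u+2u\le2^{k+2}u$$
at the grid points of $[\tau_j,\tau_{j+1}]$, or of $[\tau_j,1]$ if $\tau_{j+1}$ does not exist. If $\Omega_+$ failed, we would have $|\xi_*|\le(k+1)2^{k+2}u=Du/2$ on the whole grid. This contradicts $\xi_*\in\Gamma$.

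Next, $w(U_+)\ge w(\xi_*)\prod w(\xi_S)^{-1}$, the product being over the other $S\in\mathcal S_+$. By the Cauchy--Schwarz inequality, $\E[w(\xi)^{-1};\omega(\xi)\le u]\ge1/(4W)$. So the left-hand side of (\ref{stop}) is at least $(4W)^{-2^k}\E[w(\xi);\xi\in\Gamma]$.

By right-continuity and (\ref{osc}), almost every path of $\xi$ with $\omega(\xi)>Du$ belongs to $\Gamma$ for all sufficiently fine grids. Fatou's lemma completes the proof. $\square$

\medskip

It follows that exponential integrability needs to be checked only on a bounded set of paths.

\begin{lemma}\label{transfer}
For all $B\ge1$ and $\varepsilon>0$ there is $\delta=\delta(k,B,\varepsilon)>0$ with the following property. Let $u\ge a$, and let $p$ be a measurable seminorm on paths such that
$$\PP(\omega(\xi)>u)\le\delta,\qquad \E[e^{2p(\xi)};\omega(\xi)\le Du]\le B^2.$$
Then $\E[e^{p(\xi)};\omega(\xi)>u]\le\varepsilon$.
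\end{lemma}

\textbf{Proof.} Put $\Lambda=(8B)^{2^{k+1}}$. We may assume that $\varepsilon\le1/(2\Lambda)$. Choose $\delta$ with $B\sqrt\delta<\varepsilon/2$. For $L\ge0$ let
$$w_L=\exp\min(p,L),\qquad T_L=\E[w_L(\xi);\omega(\xi)>u].$$
The function $L\mapsto T_L$ is continuous, and $T_0\le\delta<\varepsilon$.

Suppose that $T_L=\varepsilon$ for some $L$. Then $\E w_L(\xi)\le B+\varepsilon\le2B$. We use the Cauchy--Schwarz inequality on $\{u<\omega(\xi)\le Du\}$ and Lemma \ref{HJlemma} on $\{\omega(\xi)>Du\}$. This gives
$$\varepsilon\le B\sqrt\delta+\Lambda\varepsilon^2<\varepsilon,$$
a contradiction. So $T_L<\varepsilon$ for all $L$, and we let $L\to\infty$. $\square$

\medskip

Apply the lemma to $\xi^J$ with $u=2a$, $p=R\omega$ and $B=e^{RDu}$. In view of (\ref{osc}), for all $R,\varepsilon>0$ there is $\ell>0$ such that
\begin{equation}\label{short}
\E[e^{R\omega(\xi^J)};\omega(\xi^J)>2a]\le\varepsilon\qquad\text{whenever }|J|\le\ell.
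\end{equation}
By H\"older's inequality, $\omega(\xi)$ has a finite exponential moment of some positive order.

\subsection{The logarithm of the Laplace transform}

For a real step function $f$ put $K(f)=\log\E e^{\xi(f)}$. We denote by $\partial_J$ the derivative in the direction $1_J$.

\begin{lemma}\label{analytic}
$K(f)$ is finite for every $f$. If $|f|\le1$, then $z\mapsto K(zf)$ extends holomorphically to the strip $|\im z|<1/(2ka)$. For any disjoint intervals $J_0,\dots,J_k$ and any $f$,
\begin{equation}\label{pde}
\partial_{J_0}\cdots\partial_{J_k}K(f)=0.
\end{equation}
\end{lemma}

\textbf{Proof.} Number $J_0,\dots,J_k$ from left to right, and choose $\mathbf t$ with $J_j\subset(t_j,t_{j+1}]$. Let $f_1,\dots,f_n$ be step functions, $n\ge0$. The joint cumulant of
$$V_\pm^{\mathbf t}(J_0),\dots,V_\pm^{\mathbf t}(J_k),\ U_\pm(f_1),\dots,U_\pm(f_n)$$
is the sum of the contributions of the independent copies $\xi_S$. A copy contributes zero unless $S$ is the full set. Comparing the two signs, we see that the joint cumulant of $\xi(J_0),\dots,\xi(J_k),\xi(f_1),\dots,\xi(f_n)$ vanishes.

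Thus, for any partition, each monomial in the Taylor series of $K$ at zero contains at most $k$ variables. If $f$ is constant on the intervals of the partition, then (\ref{mob}) gives
\begin{equation}\label{Kmob}
K(zf)=\sum_{|I|\le k}c_IK(zf1_I)\qquad\text{for small }|z|.
\end{equation}

Let $|f|\le1$ and $R>0$. Take the partition so fine that (\ref{short}) holds for its intervals with $kR$ in place of $R$. Then $Y=\xi(f1_I)$ satisfies $\E[e^{R|Y|};|Y|>2ka]\le k\varepsilon$. In the rectangle $|\re z|<R$, $|\im z|<1/(2ka)$ we get
$$\re\E e^{zY}\ge(1-k\varepsilon)e^{-2kaR}\cos1-k\varepsilon,$$
which is positive for small $\varepsilon$. So the right-hand side of (\ref{Kmob}) is holomorphic in this rectangle.

Since $R$ is arbitrary, Proposition \ref{landau} gives the first two assertions. Now $K$ is real analytic on every finite-dimensional space of step functions. All Taylor coefficients at zero of the left-hand side of (\ref{pde}) vanish, so (\ref{pde}) holds everywhere. $\square$

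\medskip

We turn to the growth of $K$. By (\ref{osc}) we can fix a partition $\mathcal P$ of $(0,1]$ into $n_0$ intervals $P$ such that
\begin{equation}\label{base}
\PP(\omega(\xi^P)>2a)\le\delta(k,2,1).
\end{equation}
The same inequality holds for their subintervals. Let $R>0$ and put $m=\lceil10e^{32DaR}\rceil$. We call a step function $g$ \emph{$R$-small} if $|g|\le1$, $g$ has at most $m+1$ points of discontinuity, and
$$\E e^{R|\xi(g)|}\le3e^{2aR}.$$
The next lemma replaces a modulus of continuity. The number of intervals in it does not depend on the roughness of the paths.

\begin{lemma}\label{cover}
Let an interval $P$ satisfy $(\ref{base})$. Then $P$ can be divided into at most $2m$ intervals $J$ with the following property: there is an $R$-small function $g_J$ which equals $1$ on $J$ and vanishes outside $P$.
\end{lemma}

\textbf{Proof.} Call $J\subset P$ good if such a function exists, and bad otherwise. By (\ref{short}), all sufficiently short intervals are good, with $g_J=1_J$.

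We claim that among any $m$ consecutive intervals $J_1,\dots,J_m\subset P$ at least one is good. Let $G_\theta$ be the step functions of Lemma \ref{zyg} in the Appendix, and take $b=2Da$ there. By that lemma and Fubini's theorem, there is $\theta$ such that
$$\E\Big[\exp\frac{|\xi(G_\theta)|}{16Da};\ \omega(\xi^P)\le2Da\Big]\le4.$$
Apply Lemma \ref{transfer} to $\xi^P$ with $u=2a$, $B=2$, $\varepsilon=1$ and $p(x)=|x(G_\theta)|/(32Da)$. We get $\E e^{p(\xi)}\le2+1$. Moreover,
$$G_\theta\ge-\log2,\qquad \max G_\theta\ge\log(m/5)\ge\log2+32DaR.$$
Hence $g=G_\theta/\max G_\theta$ is $R$-small. It vanishes outside $P$ and equals $1$ on one of the $J_j$. The claim is proved.

Now divide $P$ into short good cells. Moving from left to right, repeatedly cut off the shortest initial block of cells which is bad, as long as one exists. By the claim there are fewer than $m$ such blocks. Each is the union of a good interval and one cell. What remains at the end is good or empty. $\square$

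\begin{lemma}\label{growth}
There is a constant $C$, depending on $\xi$, such that
$$\big|\log\E e^{r\xi(1)}\big|\le Ce^{\gamma a|r|},\qquad r\in\mathbb R.$$
\end{lemma}

\textbf{Proof.} Fix $r\ge1$ and put $R=2^{k+1}r$. Constants denoted by $C$ do not depend on $r$. For $0\le j\le k+1$ let $M_j$ be the supremum of
$$|\partial_{J_1}\cdots\partial_{J_j}K(v+f)|$$
over the following data:
\begin{itemize}
\item disjoint intervals $J_1,\dots,J_j$;
\item a step function $f$ which vanishes on these intervals, has at most $j(m+1)$ points of discontinuity, and satisfies $|f|\le2^jr$;
\item a finite sum $v=\sum b_ig_i$ of $R$-small functions with $\sum|b_i|\le2^jr$.
\end{itemize}
By (\ref{pde}), $M_{k+1}=0$. We have to estimate $M_0$. Fix $j\le k$ and such data, and put $\Phi=\partial_{J_1}\cdots\partial_{J_j}K$.

We first estimate $\Phi(v)$. Since $2\sum|b_i|\le R$, convexity gives $\E e^{2|\xi(v)|}\le3e^{2aR}$. So $|K(v)|\le\frac12\log(3e^{2aR})$, and the density $e^{\xi(v)-K(v)}$ has $L^2$-norm at most $3e^{2aR}$. For $j\ge1$, the number $\Phi(v)$ is the joint cumulant of $\xi(J_1),\dots,\xi(J_j)$ under this density. It is a fixed polynomial of degree $j$ in the mixed moments. Each of these moments is at most $3e^{2aR}(\E(1+\omega(\xi))^{2k})^{1/2}$ in absolute value. Therefore $|\Phi(v)|\le Ce^{2kaR}$ in all cases.

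Cut $(0,1]$ at the points of $\mathcal P$ and at the discontinuities of $f$, and discard the pieces on which $f=0$. The remaining pieces are disjoint from $J_1,\dots,J_j$. Apply Lemma \ref{cover} to each of them. We obtain $f=\sum_Jb_J1_J$, where $|b_J|\le2^jr$ and the number of terms is at most
$$n=2m\big(n_0+k(m+1)\big)\le Ce^{64DaR}.$$
We have
$$\Phi(v+f)=\Phi(v)+\sum_Jb_J\int_0^1\partial_J\Phi(v+sf)\,ds.$$
In the term with index $J$ write
$$v+sf=(v+sb_Jg_J)+s(f-b_Jg_J).$$
The second summand vanishes on $J_1,\dots,J_j$ and on $J$. It is bounded by $2^{j+1}r$ and has at most $(j+1)(m+1)$ discontinuities. The coefficients of the first summand have absolute sum at most $2^{j+1}r$. So these data are admissible at level $j+1$, and
$$M_j\le Ce^{2kaR}+2^krn\,M_{j+1}.$$
It follows that $M_0\le Cr^k\exp((64D+2)kaR)$. Since $(64D+2)k2^{k+1}<\gamma$, we get $M_0\le Ce^{\gamma ar}$. It remains to take $v=0$ and $f\equiv\pm r$. $\square$

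\medskip

\textbf{Proof of Theorem \ref{bounded}.} Put $h=1/(\gamma a)$, so that $4h\le1/(2ka)$. By Lemmas \ref{analytic} and \ref{growth}, the variable $\xi(1)$ satisfies the conditions of Lemma \ref{ridge} in the Appendix. This gives (\ref{cum}).

Let $\varphi$ be the characteristic function of $\xi(1)-\E\xi(1)$. Summing the cumulant series, we obtain
\begin{equation}\label{char}
\Big|\log\varphi(t)+\frac{\sigma^2t^2}2\Big|\le2\gamma a\sigma^2|t|^3\le\frac{\sigma^2t^2}4,\qquad|t|\le\frac h8.
\end{equation}
Hence $|\varphi(t)-e^{-\sigma^2t^2/2}|\le2\gamma a\sigma^2|t|^3e^{-\sigma^2t^2/4}$ for these $t$. By Esseen's smoothing inequality (\cite[Ch. XVI]{Feller}), the left-hand side of (\ref{BE}) is at most
$$\frac1\pi\int_{-h/8}^{h/8}\frac{|\varphi(t)-e^{-\sigma^2t^2/2}|}{|t|}\,dt+\frac{C}{\sigma h}\le\frac{C'}{\sigma h},$$
where $C$ and $C'$ are absolute constants. $\square$

\medskip

\textbf{Proof of Theorem \ref{main}.} A Gaussian characteristic functional is the exponential of a quadratic polynomial. So $(i)\Rightarrow(ii)\Rightarrow(iii)$.

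Assume $(iii)$, and let $f$ be a step function with values in $X^*$. The real process $t\mapsto\xi(f1_{(0,t]})$ is continuous and has property $(E_k)$. Hence $\xi(f)$ has all exponential moments and satisfies (\ref{cum}) for every $a>0$. All its cumulants of order $n\ge3$ vanish, so it is Gaussian. $\square$

\subsection{$Q$-independent increments}

In the $Q$-analogue of Theorem \ref{main} the degrees of the polynomials may depend on time and need not be bounded.

\begin{theorem}\label{Qth}
A process $\xi$ with continuous paths in $X$ is Gaussian if and only if, for every $s\in(0,1)$, the random elements $\xi^{(0,s]}$ and $\xi^{(s,1]}$ of $C([0,1],X)$ are $Q$-independent.
\end{theorem}

\textbf{Proof.} For a Gaussian process, $q$ is minus the cross-covariance. Conversely, $Q$-independence gives, for all step functions $f$,
\begin{equation}\label{Qeq}
\widehat\mu_\xi(f)=\widehat\mu_\xi(f1_{(0,s]})\,\widehat\mu_\xi(f1_{(s,1]})\,e^{q_s(f)}.
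\end{equation}
Here $q_s$ is a polynomial of finite degree $d(s)$, and we put $q_0=q_1=0$. Fix $f$. For small real $\lambda$ the three characteristic functionals in (\ref{Qeq}), taken at $\lambda f$, are close to $1$ uniformly in $s$. So $q_s(\lambda f)$ is continuous in $s$ for these $\lambda$. A pointwise limit of polynomials in $\lambda$ of degree at most $k$ has degree at most $k$. Hence the sets $\{s:d(s)\le k\}$ are closed.

Call a segment $[\alpha,\beta]$ Gaussian if $\xi^{(\alpha,\beta]}$ is Gaussian. We use two facts.

(a) The union of two adjacent Gaussian segments is Gaussian. This follows from (\ref{Qeq}) and the Marcinkiewicz theorem.

(b) If $d\le k$ on $[\alpha,\beta]$, where $k\ge1$, then $[\alpha,\beta]$ is Gaussian. Indeed, iterating (\ref{Qeq}), we write the joint characteristic functional of the increments as the product of the marginal ones times $e^q$, with $\deg q\le k$. The polynomial $q$ is a sum of continuous functions of at most $k$ arguments each. So Theorem \ref{main} applies.

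Let $F$ be the closed set of points which have no Gaussian neighbourhood in $[0,1]$. By (a), compactness and continuity of the paths, the closure of each component of $[0,1]\setminus F$ is Gaussian. By (a), $F$ has no isolated points. It suffices to prove that $F$ is empty.

Suppose it is not. By the Baire theorem there are $k\ge2$ and points $\alpha<s_0<\beta$ of $F$ such that $d\le k$ on $F\cap[\alpha,\beta]$. Let $s$ lie in a component $(\alpha',\beta')$ of $[\alpha,\beta]\setminus F$. Cut $f$ at $\alpha',s,\beta'$ into four parts $f_1,\dots,f_4$, and put $\psi=\log\widehat\mu_\xi$ near zero. Modulo polynomials of degree at most $k$, equation (\ref{Qeq}) at $\alpha'$ and $\beta'$ gives
$$q_s(f)=\psi(f)-\psi(f_1+f_2)-\psi(f_3+f_4)\equiv\psi(f_2+f_3)-\psi(f_2)-\psi(f_3).$$
The last expression is quadratic, because $[\alpha',\beta']$ is Gaussian. Thus $d\le k$ on the whole of $[\alpha,\beta]$. By (b), $s_0\notin F$, a contradiction. $\square$

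\subsection{Processes with jumps}

For independent increments, a negligible largest jump forces a Gaussian limit. The same is true for any fixed Kagan order.

\begin{theorem}\label{clt}
Let $\xi_n$ be stochastically continuous processes in $X$ of Kagan order at most $k$, and let $\sup_t\|\Delta\xi_n(t)\|\to0$ in probability. If $\xi_n(1)-x_n$ converges in distribution for some $x_n\in X$, then the limit is Gaussian.
\end{theorem}

\textbf{Proof.} Applying a functional, we may assume that $X=\mathbb R$. Choose positive $a_n\to0$ such that the event $\{\sup_t|\Delta\xi_n(t)|\le a_n\}$ has probability tending to $1$.

Independent copies of $\xi_n$ have no common jump times. So $U_\pm$ has all jumps bounded by $a_n$ exactly when each of its summands has. Condition both sides of $(E_k)$ on this event for $U_\pm$. We see that $\xi_n$, conditioned to have all jumps bounded by $a_n$, again has property $(E_k)$. The conditioning does not change the limit distribution.

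Let $\sigma_n^2$ be the variance of $\xi_n(1)$ after conditioning. By (\ref{char}), the modulus of its characteristic function at a fixed $t$ is at most $e^{-\sigma_n^2t^2/4}$ for large $n$. The limit characteristic function is nonzero near zero, so the $\sigma_n$ are bounded. By (\ref{char}) again, the centred variables converge to a Gaussian law along a subsequence. The given limit is a shift of this law. $\square$

\medskip

Let $N$ be the point process formed by the pairs $(t,\Delta\xi(t))$ with $\Delta\xi(t)\ne0$. We evaluate it only on Borel subsets of the sets $(0,1]\times\{\|x\|>\varepsilon\}$, $\varepsilon>0$.

\begin{theorem}\label{LI}
Let $k\ge2$, and let $\xi$ be a stochastically continuous process in $X$ with $\sum_t\|\Delta\xi(t)\|<\infty$ a.s. Put $\zeta(t)=\sum_{s\le t}\Delta\xi(s)$ and $\eta=\xi-\zeta$. Then $\xi$ has Kagan order at most $k$ if and only if the following conditions hold:

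$(i)$ $\eta$ is Gaussian;

$(ii)$ for any disjoint sets $B_1,\dots,B_l$ there is a polynomial $H$ of degree at most $k$ such that $\E\prod_iz_i^{N(B_i)}=e^{H(z_1,\dots,z_l)}$ for $|z_i|\le1$;

$(iii)$ $\eta$ and $N$ are independent.
\end{theorem}

Point processes of the kind described in $(ii)$ were studied by D. Newman (\cite{New}) for $k=2$, and by R. Milne and M. Westcott (\cite{MW}) for general $k$.

\medskip

\textbf{Proof.} Let $\xi$ have Kagan order at most $k$. For a step function $f$ and a simple function $\theta=\sum\theta_i1_{B_i}$ consider the real process
\begin{equation}\label{ext}
t\mapsto\eta(f1_{(0,t]})+\int_{(0,t]\times X}\theta\,dN.
\end{equation}
It is the image of $\xi$ under a map which commutes with the operations $x\mapsto x^A$ and is additive on paths without common jump times. So it has property $(E_k)$. Its jumps are bounded by $\max|\theta|$, and Theorem \ref{bounded} applies. Taking $\theta=0$ gives $(i)$. Taking $f=0$ shows that each $N(B)$ has all exponential moments.

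To prove $(ii)$, restrict $N$ to $\{\|x\|>\varepsilon\}$ and let $C_n$ be its $n$-th factorial cumulant measure (\cite[Ch. 5]{DVJ}). It is a finite linear combination of products of factorial moment measures. There is at most one jump at each time, and there are no jumps at fixed times. Hence $C_n$ is concentrated on tuples with distinct times.

Let $A_i\subset J_i\times X$, where $J_1,\dots,J_n$ are disjoint intervals. Then $C_n(A_1\times\dots\times A_n)$ is the joint cumulant of $N(A_1),\dots,N(A_n)$. These variables are increments of the process (\ref{ext}) with $f=0$ and $\theta=\sum1_{A_i}$. By (\ref{pde}), their joint cumulant is zero for $n>k$. Therefore $C_n=0$ for $n>k$. The measures $C_n$ give the Taylor coefficients of $\log\E\prod z_i^{N(B_i)}$ at $(1,\dots,1)$. This proves $(ii)$, by analytic continuation, for all complex $z_i$.

To prove $(iii)$, let the $\theta_i$ be integers and put
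$$Y=\eta(f),\qquad Z=\int\theta\,dN,\qquad M(s,z)=\E e^{sY+zZ}.$$
The function $M$ is entire. By (\ref{cum}), $\kappa_n(sY+Z)=O(s^2)$ as $s\to\infty$, for each $n$. So all joint cumulants which contain $Y$ more than twice vanish, and near the origin
$$M(s,z)=M(0,z)\exp\big(s\alpha(z)+s^2\beta(z)\big).$$
By $(ii)$, $M(0,z)$ has no zeros. Differentiating at $s=0$, we see that $\alpha$ and $\beta$ extend to entire functions with period $2\pi\ii$. So the formula holds everywhere.

For all real $t$ we have $|M(\ii t,z)|\le M(0,\re z)$. This forces $\re\beta\ge0$, so $\beta$ is constant. For all real $s$ we have $|M(s,z)|\le M(s,\re z)$. This now forces $\re\alpha(z)=\alpha(\re z)$. Hence $\alpha$ is affine and, being periodic, constant. Thus $Y$ and $Z$ are independent. Real multiples of integer vectors $(\theta_i)$ are dense and $f$ is arbitrary, so $(iii)$ follows.

Conversely, assume $(i)$--$(iii)$. Since $k\ge2$, it suffices to show that $\zeta$ has Kagan order at most $k$. Take a dense sequence $x_1,x_2,\dots$ in $X$. Let $\zeta_l$ be obtained from $\zeta$ by replacing each jump with the first nearest point of the list $0,x_1,\dots,x_l$. By dominated convergence, $\zeta_l\to\zeta$ uniformly a.s. For any partition on whose intervals $f$ is constant, $(ii)$ and (\ref{mob}) give
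\begin{equation}\label{prod}
\widehat\mu_{\zeta_l}(f)=\prod_{|I|\le k}\widehat\mu_{\zeta_l}(f1_I)^{c_I}.
\end{equation}
If the partition is fine enough, stochastic continuity gives $\widehat\mu_\zeta(f1_I)\ne0$ for all $|I|\le k$. Letting $l\to\infty$, we get $\widehat\mu_\zeta(f)\ne0$. So $\widehat\mu_\zeta$ has no zeros, and (\ref{prod}) passes to the limit for every partition. This is the required factorization. $\square$

\medskip

We close with comments on the hypotheses.

Theorem \ref{main} needs partitions with arbitrarily many intervals. For every $n$ there is a continuous non-Gaussian process whose $n$-dimensional distributions are those of Brownian motion (\cite{FWY}).

Finite Kagan order does not imply infinite divisibility. L\'evy (\cite{Levy37}) found polynomials $H$ of degree $4$ with $H(0)=0$ and one negative coefficient, for which $e^{H(z)-H(1)}$ is a probability generating function. Choose a random number of independent uniform times according to this law, and place a unit jump at each. By Theorem \ref{LI} the resulting process has Kagan order at most $4$, but $\xi(1)$ is not infinitely divisible.

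The same construction with $H(z)=z^k$ gives $\kappa_3=k\kappa_2$. So the constant $\gamma$ in (\ref{cum}) cannot be replaced by one smaller than $k/6$. We have not tried to optimize it. We also make no claim about a L\'evy--It\^o decomposition when the jumps are not absolutely summable.

\section{Appendix}

\subsection{Logarithmic step functions}

The following lemma is a form of Zygmund's theorem that the conjugate of a bounded function is exponentially integrable, and the proof is the classical one.

\begin{lemma}\label{zyg}
Let $J_1,\dots,J_m$, $m\ge10$, be consecutive intervals contained in an interval $P$. Put $\rho=1-1/m$ and
$$G_\theta=-\sum_{j=1}^m\log\big|1-\rho e^{\ii(\theta-2\pi j/m)}\big|\cdot1_{J_j},\qquad0\le\theta\le2\pi.$$
Then $G_\theta\ge-\log2$ and $\max G_\theta\ge\log(m/5)$. If $b>0$ and $x$ is a real path with $\omega(x^P)\le b$, then
$$\frac1{2\pi}\int_0^{2\pi}\exp\frac{|x(G_\theta)|}{8b}\,d\theta\le4.$$
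\end{lemma}

\textbf{Proof.} The modulus under the logarithm is always at most $2$. For the index $j$ with $2\pi j/m$ nearest to $\theta$ on the circle, it is at most $(1+\pi)/m<5/m$. This proves the first two assertions.

The function
$$F(z)=-\sum_{j=1}^mx(J_j)\log\big(1-ze^{-2\pi\ii j/m}\big)$$
is holomorphic in the unit disc, $F(0)=0$, and $\re F(\rho e^{\ii\theta})=x(G_\theta)$. The function $\phi\mapsto\arg(1-\rho e^{\ii\phi})$ is bounded by $\pi/2$, and its variation over a period is at most $2\pi$. The partial sums of the numbers $x(J_j)$ are bounded by $b$. Summation by parts gives $|\im F|\le5\pi b/2<8b$ on the circle $|z|=\rho$.

By the mean value theorem, the average of
$$\re\cosh\frac F{8b}=\cosh\frac{\re F}{8b}\,\cos\frac{\im F}{8b}$$
over this circle equals $1$. So the integral in the lemma is at most $2/\cos1<4$. $\square$

\subsection{Cumulants and zero-free strips}

The reflection argument below follows the ideas of \cite{MS} and \cite{EF}. The final estimate is W. Rogosinski's inequality for typically real functions (\cite{Rog}).

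\begin{lemma}\label{ridge}
Let $Y$ be a real random variable with all exponential moments, and let $h>0$. Suppose that $K(z)=\log\E e^{zY}$ extends holomorphically to the strip $|\im z|<4h$, and that $|K(r)|\le Ce^{|r|/h}$ for real $r$. Then
$$|\kappa_n(Y)|\le n!\,h^{2-n}\kappa_2(Y),\qquad n\ge3.$$
\end{lemma}

\textbf{Proof.} The function $u(r,t)=\re K(r+\ii t)=\log|\E e^{(r+\ii t)Y}|$ is harmonic, and $u(r,t)\le u(r,0)$. For a suitable $C'$, the function $C'e^{|r_0|/h}-u$ is positive in the disc of radius $4h$ about any real point $r_0$. Harnack's inequality then gives $u(r,t)=O(e^{|r|/h})$ for $|t|\le2h$.

Let $0<s\le h$. The function $u(r,t)-u(r,2s-t)$ is harmonic in the strip $0\le t\le s$. It is nonnegative for $t=0$ and vanishes for $t=s$. Since $1/h<\pi/s$, the Phragm\'en--Lindel\"of principle shows that it is nonnegative in the whole strip. Hence $\partial_tu(r,s)\le0$. This means that $\im K'(z)\ge0$ for $0\le\im z\le h$.

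The Taylor coefficients of $K'$ are real, so
$$\frac{\kappa_{j+1}(Y)h^j}{j!}=\frac2\pi\int_0^\pi\im K'(he^{\ii\phi})\sin j\phi\,d\phi,\qquad j\ge1.$$
Since $|\sin j\phi|\le j\sin\phi$ on $[0,\pi]$, the absolute value of the right-hand side is at most $j\kappa_2(Y)h$. Taking $j=n-1$ completes the proof. $\square$

\end{document}
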